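\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\renewcommand{\hat}{\widehat}
\newcommand{\dfHat}{\widehat{\mathrm{df}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Worst-case rates for the lasso tuned by Stein's risk estimate\\ under non-Gaussian noise}
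\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lasso is often tuned by adding a multiple of the model size to the training error, as in Stein's unbiased risk estimate. Homrighausen and McDonald bound the prediction loss of this rule under sub-Gaussian noise and a compatibility condition, provided that the tuning parameter is confined to a window. We ask whether either end of the window can be removed. Without the lower end, the rule with its usual penalty is inconsistent on some design for every non-Gaussian error distribution of finite variance, even if the variance is known. With the lower end in place, we bound the loss for every sub-Gaussian density in terms of the slope of its normal quantile plot. When that slope is, up to a constant factor, nonincreasing away from the median, we construct designs that attain the bound up to constants. The construction needs $p\ge n^2$ covariates, $s\ge10$ nonzero coefficients, and small $r\asymp s\log(p)/n$. In this range, and with no upper end, the worst-case loss is of order $r$ for Gaussian errors, $r^{1/2}\log^{-1/4}(1/r)$ for uniform errors, and $1$ for random signs. A fixed tuning parameter achieves $r$ in all three cases. A BIC-type penalty multiplies the three worst-case rates by $\log n$.
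\end{abstract}

\section{Introduction}

Suppose that a response $Y\in\R^n$ and a fixed design $\X\in\R^{n\times p}$ are related by
\begin{equation}\label{eq:model}
Y=\X\beta_*+\epsilon,
\end{equation}
where $\beta_*$ has $s$ nonzero entries and the errors are independent draws from a distribution $F$ with mean zero and variance $\sigma^2\in(0,\infty)$. The lasso estimates $\beta_*$ by
\begin{equation}\label{eq:lasso}
\hat\beta(\lambda)\in\argmin_{\beta\in\R^p}\ \frac1n\norm{Y-\X\beta}_2^2+\lambda\norm{\beta}_1 .
\end{equation}
If $F$ is sub-Gaussian and $\X$ satisfies a compatibility condition, a deterministic $\lambda$ of order $\sigma\sqrt{\log(p)/n}$ gives prediction loss $O(\sigma^2s\log(p)/n)$ \citep{BRT,BvdG}. No other feature of $F$ enters this guarantee.

In applications, $\lambda$ is chosen from the data. Homrighausen and McDonald \citep{HM} propose to take a minimizer $\hat\lambda$, over a set $\Lambda$, of
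\begin{equation}\label{eq:sure}
\hat R_\lambda=\frac1n\norm{Y-\X\hat\beta(\lambda)}_2^2-\hat\sigma^2+\rho(\lambda),
\qquad \rho(\lambda)=C_n\hat\sigma^2\,\dfHat(\lambda).
\end{equation}
Here $\hat\sigma^2$ estimates the variance and $\dfHat(\lambda)$ is the rank of the selected columns. The choice $C_n=2/n$ gives Stein's unbiased risk estimate \citep[SURE,][]{Stein}, or Mallows' $C_p$, and $C_n=\log(n)/n$ gives a BIC-type rule. Their guarantee allows any sub-Gaussian $F$, but it restricts $\Lambda$ to a window $[\lmin,\lmax]$ whose ends must be calibrated to unknown quantities. Their simulations search the entire lasso path.

The purpose of this paper is to determine how much of this gap can be closed. We show that (1) without the lower end of the window, SURE is inconsistent on some design for every non-Gaussian $F$; (2) with the lower end, the loss is controlled by an explicit functional $\Psi_F$ of the normal quantile plot of $F$; and (3) for a class of errors that includes the Gaussian, the uniform and random signs, the worst-case loss has exact order
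\[
\min\left\{s\lmax^2,\ nC_n\,\sigma^2\,\Psi_F\!\left(\frac{s\log p}{n}\right)\right\}
\]
when $\sigma^2$ is known, $nC_n\ge1$, $s\ge10$, $p\ge n^2$ and $s\log(p)/n$ is small. The Gaussian minimizes $\Psi_F$, and lighter tails can make it polynomially larger.

Section~\ref{sec:existing} reviews earlier guarantees. Section~\ref{sec:examples} illustrates the two ways in which the criterion fails and defines $\Psi_F$. Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses their scope. All proofs are in the appendix.

\textbf{Notation:} We write $S$ for the support of $\beta_*$ and
\[
\loss_\lambda=n^{-1}\norm{\X\hat\beta(\lambda)-\X\beta_*}_2^2
\]
for the prediction loss, with $\hat\beta(\infty)=0$. If \eqref{eq:lasso} or \eqref{eq:sure} has several minimizers, the results hold for any of them. The indicator vector of a set $J$ is $\one_J$, and $Z$ is a standard normal variable with distribution function $\Phi$. Constants implicit in $\asymp$ depend only on $F$.

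\section{Existing guarantees for risk-based tuning}
\label{sec:existing}

\subsection{Upper bounds}

For $\delta\ge1$, set
\begin{equation}\label{eq:lmin}
\lmin=4\sigma\sqrt{\frac{2(\log p+\delta)}{n}},\qquad r=\frac{s(\log p+\delta)}{n}.
\end{equation}
Under Conditions 1--4 below, Theorem 1 of \cite{HM} bounds $\loss_{\hat\lambda}$ with high probability by a constant multiple of
\begin{equation}\label{eq:HM}
\frac{s\lmax^2}{\phi^2}+\frac{\sigma^2r}{\phi^2}+\rho(\lmin),
\end{equation}
where $\phi$ is the compatibility constant.\footnote{The value of $\lmin$ in \eqref{eq:lmin} is the one used in the proof in \cite{HM}. The statement there has half this value.} This is informative only if both $\lmax$ and the random quantity $\dfHat(\lmin)$ are small.

When upper sparse eigenvalues of the design are bounded, $\dfHat(\lmin)=O(s)$ \citep{ZH,BC}. Compatibility does not bound these eigenvalues. For Gaussian errors, Bellec and Zhang \citep{BZ} avoid them by using Stein's formula, and they bound the expected model size by $O(s\log p)$ under a restricted eigenvalue condition. They also prove oracle inequalities for SURE over finite collections of estimators. This is the closest earlier work, and our bound on the model size extends their idea to other densities.

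The estimate $\dfHat$ is unbiased for Gaussian errors \citep{ZHT,TT}. For other errors, $C_p$ remains asymptotically optimal over suitable families of linear estimators \citep{Li}. Fathi, Goldstein, Reinert and Saumard \citep{FGRS} use Stein kernels to bound the bias of SURE away from the Gaussian, and they give settings in which it remains useful for tuning.

\subsection{Lower bounds}

Lower bounds for the lasso at a deterministic $\lambda$ appear in \cite{Bellec,vdG}. There are also designs on which the lasso has a slow rate at every $\lambda$ \citep{DHL,ZWJ}, which is possible only because their compatibility constants degenerate. In our designs the compatibility constant is fixed, and the path contains a good estimator that the criterion fails to select.

\section{How the noise distribution enters}
\label{sec:examples}

The penalty in \eqref{eq:sure} charges the same amount for every selected direction. Away from the Gaussian, this charge can be too small or too large.

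\begin{example}[Too small a charge]\label{ex:one}
Let $\beta_*=0$, let the errors be random signs, and take $\hat\sigma^2=1$ and $C_n=2/n$. Split the rows into triples, and give each triple the four columns $\sqrt{n/3}\,(1,\pm1,\pm1)^\top$, padded with zeros. On each triple, $Y$ is proportional to one of these columns. Put $t=\lambda\sqrt{n/12}$. For $0<t<1$, the lasso fit is $(1-t)Y$ and $\dfHat=n/3$, so
\[
\hat R_\lambda=t^2-\tfrac13,\qquad \loss_\lambda=(1-t)^2 .
\]
Both quantities vanish for $t\ge1$. The criterion therefore drives $\lambda$ to zero and interpolates pure noise.
\end{example}

\begin{example}[Too large a charge]\label{ex:two}
Let $S=\{1,\ldots,s\}$ and let the nonzero entries of $\beta_*$ be equal and positive. Up to the factor $\sqrt n$, take the columns $\one_{\{i\}}$ for $i\in S$, together with
\[
\frac2s\one_S+\frac1{\sqrt s}\one_{\{s+1\}}+\sqrt{1-\frac5s}\;\one_{\{i\}},\qquad i>s+1 .
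\]
Each added column reproduces the signal at half the $\ell_1$ cost, as in standard violations of the irrepresentable condition \citep{ZY}. Row $s+1$ limits the total weight that these columns receive, and it guarantees compatibility.

Informally, a lasso solution that fits the signal must put some weight on the added columns, and it assigns this weight to the rows with the largest errors. The largest Gaussian errors are well separated, so few rows absorb it. The largest uniform errors are crowded together, so many more rows are needed. With random signs, about half of the rows tie and all of them are selected. The fit is good in each case, but in the last two the criterion can prefer to discard the signal.
\end{example}

\subsection{The slope of the normal quantile plot}

To measure this crowding, let $T=F^{-1}\circ\Phi$, so that $T(Z)\sim F$. The graph of $T$ is the population normal quantile plot. Since $T$ is nondecreasing, $T'$ exists almost everywhere. Define
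\begin{equation}\label{eq:Psi}
\Psi_F(r)=\inf_{a>0}\left\{\PP\big(T'(Z)\le a\sigma\big)+\frac ra\right\}.
\end{equation}
This function is nondecreasing, and
\begin{equation}\label{eq:Psi-facts}
\min\{r,1\}\le\Psi_F(r)\le1,\qquad \Psi_F(tr)\ge t\,\Psi_F(r)\quad(0<t\le1).
\end{equation}
The first inequality follows from Markov's inequality and $\E T'(Z)\le\E[ZT(Z)]\le\sigma$. It is an equality for Gaussian errors. The others are immediate from the definition.

If $F$ has a density, then $F'(T(Z))T'(Z)=\Phi'(Z)>0$ almost surely, so $\Psi_F(r)\to0$ as $r\to0$. If $F$ has an atom, then $\Psi_F(r)$ is at least the mass of that atom.

\section{Theoretical analysis}
\label{sec:theory}

We use the following conditions.
\begin{enumerate}[align=left,label=\textbf{Condition~\arabic*.}]
\item The model \eqref{eq:model} holds, with i.i.d.\ errors from $F$.
\item For all $t\in\R$, $\E\exp(t\epsilon_i)\le\exp(\sigma^2t^2/2)$.
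\item Every column of $\X$ has Euclidean norm at most $\sqrt n$.
\item For some $\phi>0$, the inequality $\norm{\beta_{S^c}}_1\le3\norm{\beta_S}_1$ implies $\norm{\beta_S}_1^2\le s\norm{\X\beta}_2^2/(n\phi^2)$.
\item $F$ has a density, $T$ is locally absolutely continuous, and there is $K\ge1$ such that $T'(z)\le KT'(z')$ whenever $z'$ lies strictly between $0$ and $z$ and both derivatives exist.
\end{enumerate}
Conditions 1--4 are those of \cite{HM}, with the column norms rescaled and the cone constant set to 3. Condition 5 is needed only for the matching lower bound. It relaxes the requirement that $F$ have lighter tails than the normal in the sense of van Zwet \citep{vZ}. In Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:rate}, $\sigma^2$ need not equal the variance. It may be any constant for which Condition 2 holds.

\subsection{Removing the lower end of the window}

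The failure in Example~\ref{ex:one} occurs for every non-Gaussian distribution.

\begin{theorem}\label{thm:path}
Let $F$ be a non-Gaussian distribution with mean zero and variance $\sigma^2\in(0,\infty)$, and let $s=o(n)$. There are constants $x,\eta,\kappa>0$ depending only on $F$, and for large $n$ designs with $n<p=O(n)$ satisfying Conditions 3 and 4 with $S=\{1,\ldots,s\}$ and $\phi=1$, such that the following holds for any $\beta_*$ supported on $S$. Under Condition 1, if $2x/\sqrt n\in\Lambda$ and
\[
\PP\big(nC_n\hat\sigma^2\le(2+\eta)\sigma^2\big)\to1,
\]
then $\PP(\loss_{\hat\lambda}\ge\kappa)\to1$.
\end{theorem}

The theorem covers SURE over the whole path, with the true variance or any consistent estimate of it. It allows $\beta_*=0$, in which case the path contains an estimator with zero loss. It also covers the $t(3)$ errors simulated in \cite{HM}.

\subsection{Removing the upper end of the window}

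From now on, $\lmin$ and $r$ are given by \eqref{eq:lmin}, $\lmax\in[\lmin,\infty]$, and $\Lambda$ is any subset of $[\lmin,\lmax]$ containing both ends. Thus $\Lambda$ may be an interval or a grid. The variance estimator may depend on the data in any way, and it enters only through the event
\[
\mathcal V=\{\sigma^2/2\le\hat\sigma^2\le2\sigma^2\}.
\]

\begin{theorem}\label{thm:upper}
Assume Conditions 1--4. There is an event $\mathcal G$ with $\PP(\mathcal G)\ge1-2e^{-\delta}$ on which
\[
\loss_{\hat\lambda}\le\min\left\{\frac{s\lmax^2}{\phi^2},\ \frac{264\,\sigma^2r}{\phi^2}+2\rho(\lmin)\right\}.
\]
If $F$ has a density, then also
\begin{equation}\label{eq:dfbound}
\E\big[\dfHat(\lmin)\one_{\mathcal G}\big]\le8n\,\Psi_F(r/\phi^2).
\end{equation}
In that case, for every $\eta>0$, with probability at least $1-2e^{-\delta}-\eta-\PP(\mathcal V^c)$,
\[
\loss_{\hat\lambda}\le\min\left\{\frac{s\lmax^2}{\phi^2},\ \frac{264\,\sigma^2r}{\phi^2}+\frac{32}{\eta}\,nC_n\sigma^2\,\Psi_F(r/\phi^2)\right\}.
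\]
\end{theorem}

The first display replaces the sum in \eqref{eq:HM} by a minimum and uses only standard arguments. The new ingredient is \eqref{eq:dfbound}. It shows that, for any sub-Gaussian density, SURE needs no upper end to be consistent as $r/\phi^2\to0$, provided that $\delta\to\infty$ and $\PP(\mathcal V)\to1$. The rate it gives can be much slower than $r$. Our main result shows that this slower rate is attained.

\begin{theorem}\label{thm:lower}
Assume Conditions 1 and 2, and one of the following:
\begin{enumerate}[label=(\alph*)]
\item Condition 5 holds and $p\ge n^2$;
\item $F$ has an atom at the largest or smallest point of its support, and $p\ge n$.
\end{enumerate}
There are $r_0,\kappa>0$, depending only on $F$ and $\sigma$, with the following property. If $s\ge10$, $1\le\delta\le\log p$ and $r\le r_0$, there is a design whose columns all have norm $\sqrt n$ and which satisfies Condition 4 with $S=\{1,\ldots,s\}$ and $\phi^2=1/5$. For every $C_n>0$ and every $\lmax$, there is a $\beta_*$ with support $S$ such that, on this design,
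\[
\loss_{\hat\lambda}\ge\kappa\min\left\{s\lmax^2,\ nC_n\sigma^2\,\Psi_F(r)\right\}
\]
with probability at least $1-(\kappa s\log p)^{-1}-\PP(\mathcal V^c)$.
\end{theorem}

On the same design, $\loss_{\lmin}=O(\sigma^2r)$ with probability at least $1-2e^{-\delta}$. Any larger order of loss is therefore caused by tuning.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:lower}, let $\hat\sigma^2=\sigma^2$, $nC_n\ge1$ and $\delta\ge3$, and let $r$ be sufficiently small. Then
\[
\sup_{\X,\beta_*}\ \mathrm{median}\big(\loss_{\hat\lambda}\big)\asymp\min\left\{s\lmax^2,\ nC_n\sigma^2\,\Psi_F(r)\right\},
\]
where the supremum is over all pairs with $|S|=s$ that satisfy Conditions 3 and 4 with $\phi^2=1/5$.
\end{corollary}

\begin{table}[t]
\centering
\caption{Worst-case order of the loss of SURE in Corollary~\ref{cor:rate}, for $\lmax=\infty$ and $\sigma=1$. The fixed choice $\lmin$ achieves $O(r)$ in every row. Taking $C_n=\log(n)/n$ multiplies each entry by $\log n$.}
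\label{tab:rates}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
Error distribution (centered and scaled) & Order of $\Psi_F(r)$\\
\midrule
Gaussian & $r$\\
Density proportional to $\exp(-|x|^q)$, $q>2$ & $r\log^{1/2-1/q}(1/r)$\\
Uniform & $r^{1/2}\log^{-1/4}(1/r)$\\
Beta$(\alpha,\alpha)$, $\alpha>0$ & $\big(r/\sqrt{\log(1/r)}\big)^{\alpha/(\alpha+1)}$\\
Random signs & $1$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} evaluates this rate. Up to logarithms, every exponent between 0 and 1 occurs for some bounded, symmetric density. For random signs, the term $s\lmax^2$ in \eqref{eq:HM} is sharp until it reaches the order of the noise variance. For Gaussian errors, the BIC-type rule loses a factor $\log n$ on top of the usual $\log p$.

\section{Discussion}
\label{sec:discussion}

Under Conditions 1--4 alone, neither end of the window in \cite{HM} can be dropped. The lower end prevents the criterion from fitting noise, and the upper end prevents it from discarding signal. Both failures occur when the variance is known, so more accurate variance estimation does not remove them.

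These are worst-case results, and they do not conflict with the good performance reported in \cite{HM} for autoregressive designs. The columns in Theorem~\ref{thm:path}, unlike those in Example~\ref{ex:one} and Theorem~\ref{thm:lower}, have unequal norms. We have not analyzed the three variance estimators of \cite{HM} on our designs. We also leave open the sharp dependence on $\phi$, and the exact rate for distributions outside cases (a) and (b), such as those whose only atom is in the interior of the support.

\subsection{Overall recommendations}

A fast-rate guarantee for \eqref{eq:sure} needs an ingredient beyond sub-Gaussian errors and compatibility. With $\lmin$ in place and $nC_n$ bounded, Theorem~\ref{thm:upper} shows that any one of three suffices: a bounded ratio $\lmax/\lmin$, a design for which $\dfHat(\lmin)=O(s\log p)$, or an error density whose normal quantile plot has slope bounded away from zero. When none of these is known to hold, it is worth reporting $\rho(\lmin)$, since this quantity bounds the additional loss that tuning can cause.

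\appendix

\section{Proof of Theorem~\ref{thm:path} and supporting results}

Throughout the appendices we rescale by $A=\X/\sqrt n$, $\theta=\sqrt n\beta$ and $\tau=\sqrt n\lambda/2$. The lasso then minimizes $\frac12\norm{Y-A\theta}_2^2+\tau\norm\theta_1$. Its residual $\hat e=Y-A\hat\theta$ satisfies, for each column $a_j$ of $A$,
\begin{equation}\label{eq:kkt}
|a_j^\top\hat e|\le\tau,\qquad a_j^\top\hat e=\tau\sign(\hat\theta_j)\ \text{ if }\hat\theta_j\ne0 .
\end{equation}
The residual is the Euclidean projection of $Y$ onto $\{v:\norm{A^\top v}_\infty\le\tau\}$ \citep{TT}. Minimizing \eqref{eq:sure} amounts to minimizing $\norm{\hat e}_2^2+nC_n\hat\sigma^2\dfHat$.

The first lemma is a form of Stein's characterization of the normal law. Let $W=|\epsilon_1-\epsilon_2|/\sqrt2$ and $\psi_{x,a}(w)=\min\{(w-x)_+,a\}$.

\begin{lemma}\label{lem:window}
If $F$ is not Gaussian, there are $x,a>0$ such that $\PP(W>x+a)>0$ and
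\[
\Delta:=\E\big[2W\psi_{x,a}(W)-\psi_{x,a}(W)^2\big]-2\sigma^2\,\PP(x\le W\le x+a)>0 .
\]
\end{lemma}

\begin{proof}
Let $g(x)=\E[W\one\{W>x\}]$, and let $f$ be the almost everywhere derivative of the distribution function of $W$. Then $\int_0^\infty g=\E W^2=\sigma^2$ and $\int_0^\infty f\le1$.

Suppose that $g\le\sigma^2f$ almost everywhere. Then equality holds almost everywhere and $f$ is a density of $W$. Hence $g(x)=\sigma^{-2}\int_x^\infty wg(w)\,dw$, which forces $g(x)\propto\exp\{-x^2/(2\sigma^2)\}$. The symmetric variable $\epsilon_1-\epsilon_2$ is therefore Gaussian. By Cram\'er's theorem \citep{Cramer}, independent summands of a Gaussian variable are Gaussian, which is a contradiction.

So $g(x)>\sigma^2f(x)$ at some point $x>0$ of differentiability. As $a\downarrow0$, we have $\Delta/a\to2g(x)-2\sigma^2f(x)>0$. Since $g(x)>0$, also $\PP(W>x+a)>0$ for small $a$.
\end{proof}

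\begin{lemma}\label{lem:block}
Take $x$ and $\Delta$ from Lemma~\ref{lem:window}, and set $\eta=\Delta/(8\sigma^2)$. There are $m\ge2$ and an $m\times(3^m-1)$ matrix $B$, with columns of norm at most one, such that the following holds. Let $\xi\in\R^m$ have i.i.d.\ entries distributed as $(\epsilon_1-\epsilon_2)/\sqrt2$, and let $v$ be the residual of the lasso of $\xi$ on $B$ at $\tau=x$. Then the selected columns have rank at most a function $D(\xi)\le2m$, and
\[
\E\big[\norm v_2^2-\norm\xi_2^2+(2+\eta)\sigma^2D(\xi)\big]\le-m\Delta/4 .
\]
\end{lemma}

\begin{proof}
Set $Q=m\E(W-x-a)_+>0$. The columns of $B$ are $xz/(Q+x\norm z_1)$ for nonzero $z\in\{-1,0,1\}^m$, and they have norm at most one. Since
\[
\max_{z_i\in\{-1,0,1\}}(z_iv_i-x|z_i|)=(|v_i|-x)_+,
\]
the residual is the projection of $\xi$ onto $\{v:\sum_i(|v_i|-x)_+\le Q\}$. Introducing a Lagrange multiplier gives
\[
v_i=\sign(\xi_i)\big(|\xi_i|-\psi_{x,\hat a}(|\xi_i|)\big),\qquad
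\hat a=\min\Big\{t\ge0:\sum_i(|\xi_i|-x-t)_+\le Q\Big\}.
\]

By \eqref{eq:kkt}, a selected $z$ satisfies $\sum_i(z_iv_i-x|z_i|)=Q$, after changing its sign if necessary. Each term must then equal $(|v_i|-x)_+$, and this determines $z_i$ unless $|v_i|=x$. The selected columns therefore have rank at most
\[
D(\xi)=1+\#\{i:x\le|\xi_i|\le x+\hat a\}\le 2m .
\]

Now let $m\to\infty$. The map $t\mapsto\E(W-x-t)_+$ is strictly decreasing near $a$, so $\hat a\to a$ almost surely. The law of large numbers and the bound $|\psi_{x,\hat a}-\psi_{x,a}|\le|\hat a-a|$ give
\[
\limsup_{m\to\infty}\frac1m\big(\norm v_2^2-\norm\xi_2^2+2\sigma^2D(\xi)\big)\le-\Delta\quad\text{almost surely}.
\]
These variables are bounded above by $4\sigma^2$. By Fatou's lemma, their expectation is at most $-\Delta/2$ for some $m\ge2$. Finally, $\eta\sigma^2D(\xi)\le m\Delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
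Let the first $s$ columns of $A$ be $\one_{\{1\}},\ldots,\one_{\{s\}}$. From the other rows, form $\lfloor(n-s)/(2m)\rfloor$ disjoint groups of size $2m$. On each group place the columns of $UB$, where $U$ is the $2m\times m$ matrix with orthonormal columns $(\one_{\{2i-1\}}-\one_{\{2i\}})/\sqrt2$. Conditions 3 and 4 hold with $\phi=1$, and $n<p=O(n)$ for large $n$.

The lasso separates over the groups and the first $s$ rows. At $\tau=x$, each of those $s$ rows contributes at most $x^2$ to $\norm{\hat e}_2^2$ and at most one to $\dfHat$. By Lemma~\ref{lem:block} and the law of large numbers, at this value of $\tau$,
\[
\norm{\hat e}_2^2+(2+\eta)\sigma^2\dfHat\le\norm\epsilon_2^2-n\Delta/8+o_{\PP}(n).
\]
Hence, with probability tending to one, the residual at $\hat\lambda$ satisfies $\norm{\hat e}_2^2\le\norm\epsilon_2^2-n\Delta/10$. On this event,
\[
\sqrt{n\loss_{\hat\lambda}}\ge\norm\epsilon_2-\norm{\hat e}_2\ge\frac{n\Delta}{20\norm\epsilon_2}.
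\]
Since $\norm\epsilon_2^2/n\to\sigma^2$, we may take $\kappa=\Delta^2/(500\sigma^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and supporting results}

Write $\omega=\log p+\delta$, so that $\lmin$ corresponds to $\tau_0=\sigma\sqrt{8\omega}$. Let
\[
\mathcal G=\{\norm{A^\top\epsilon}_\infty<\tau_0/2\}.
\]
Conditions 2 and 3 and a union bound give $\PP(\mathcal G)\ge1-2e^{-\delta}$.

\begin{lemma}[Standard; see \cite{BvdG}, Chapter 6]\label{lem:standard}
On $\mathcal G$, for every $\tau\ge\tau_0$, the error $h=\hat\theta(\tau)-\theta_*$ satisfies
\[
\norm{Ah}_2^2\le\frac{9s\tau^2}{4\phi^2},\qquad
\norm h_1\le\frac{2s\tau}{\phi^2},\qquad
|\epsilon^\top Ah|\le\frac{2\tau_0\sqrt s}{\phi}\norm{Ah}_2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:kkt},
\[
\norm{Ah}_2^2\le\epsilon^\top Ah+\tau\big(\norm{\theta_*}_1-\|\hat\theta\|_1\big)\le\frac{3\tau}2\norm{h_S}_1-\frac\tau2\norm{h_{S^c}}_1 .
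\]
So Condition 4 applies and gives $\norm{h_S}_1\le\sqrt s\norm{Ah}_2/\phi$, which proves the first claim. The second follows from
\[
\norm{Ah}_2^2+\frac\tau2\norm h_1\le2\tau\norm{h_S}_1\le\norm{Ah}_2^2+\frac{s\tau^2}{\phi^2}.
\]
The third follows from $|\epsilon^\top Ah|\le\tau_0\norm h_1/2\le2\tau_0\norm{h_S}_1$.
\end{proof}

\begin{lemma}\label{lem:df}
If $F$ has a density, then \eqref{eq:dfbound} holds.
\end{lemma}

\begin{proof}
Let $Q=2s\tau_0/\phi^2$. For $e\in\R^n$, set $f(e)=Ah$, where $h$ minimizes
\[
\tfrac12\norm{e-Ah}_2^2+\tau_0\norm{\theta_*+h}_1\quad\text{subject to }\norm h_1\le Q .
\]
Then $f$ is the proximal map of a closed convex function, so it is monotone and 1-Lipschitz. In particular, $f_i$ is nondecreasing in $e_i$, and $0\le\partial_if_i\le1$ almost everywhere.

By Lemma~\ref{lem:standard}, $A\theta_*+f$ equals the lasso fit at $\tau_0$ on the open set $\mathcal G$. For Lebesgue-almost every response, the divergence of the lasso fit equals the rank of the columns selected by any solution \citep[proof of Theorem 2]{TT}. Since $\epsilon$ has a density,
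\[
\dfHat(\lmin)\one_{\mathcal G}\le\sum_i\partial_if_i(\epsilon)\quad\text{almost surely}.
\]

Write $\epsilon_i=T(Z_i)$, where $\mathbf Z=(Z_1,\ldots,Z_n)$ is standard normal. For bounded nondecreasing $g$, integration by parts gives $\E[Zg(Z)]=\int\Phi'\,dg\ge\E g'(Z)$. Apply this to $f_i(\epsilon)$ as a function of $Z_i$. The chain rule is valid almost surely, because $f$ is differentiable at $\epsilon$ and $T$ is differentiable at $Z_i$. Summing over $i$,
\[
\E\sum_iT'(Z_i)\,\partial_if_i(\epsilon)\le\E\big[\mathbf Z^\top f(\epsilon)\big]\le Q\,\E\norm{A^\top\mathbf Z}_\infty\le Q\sqrt{2\omega}=\frac{8\sigma nr}{\phi^2}.
\]
For every $a>0$,
\[
\partial_if_i(\epsilon)\le\one\{T'(Z_i)\le a\sigma\}+\frac{T'(Z_i)\,\partial_if_i(\epsilon)}{a\sigma}.
\]
Sum over $i$, take expectations, and minimize over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $\mathcal G$. The first claim of Lemma~\ref{lem:standard} gives $\loss_{\hat\lambda}\le s\lmax^2/\phi^2$.

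Let $\hat h$ and $h_0$ be the errors at $\hat\lambda$ and $\lmin$, and put $M=s\tau_0^2/\phi^2=8\sigma^2nr/\phi^2$. The inequality $\hat R_{\hat\lambda}\le\hat R_{\lmin}$ implies
\[
\|A\hat h\|_2^2-2\epsilon^\top A\hat h\le\norm{Ah_0}_2^2-2\epsilon^\top Ah_0+n\rho(\lmin).
\]
By Lemma~\ref{lem:standard}, the right side is at most $9M/4+6M+n\rho(\lmin)$. The left side is at least
\[
\|A\hat h\|_2^2-4\sqrt M\,\|A\hat h\|_2\ge\tfrac12\|A\hat h\|_2^2-8M .
\]
Thus $n\loss_{\hat\lambda}\le33M+2n\rho(\lmin)$, which proves the first display of the theorem. The rest follows from Lemma~\ref{lem:df} and Markov's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and supporting results}

The design generalizes Example~\ref{ex:two} by replacing single rows with sets of $m$ rows, which is needed to obtain the correct dependence on $p$. Given $u\in(0,1/8]$ and an integer $m\ge1$, put
\[
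\ell=\lceil8m/u\rceil,\qquad G=\lfloor(n-s-1)/\ell\rfloor,\qquad N=G\ell,\qquad \nu=\sqrt{1-5/s}\ge1/\sqrt2 .
\]
Choose $G$ disjoint blocks of $\ell$ rows from $\{s+2,\ldots,n\}$, and call their union $I$. The columns of $A$ are $\one_{\{i\}}$ for $i\in S$, together with
\[
a_J=\frac2s\one_S+\frac1{\sqrt s}\one_{\{s+1\}}+\frac\nu{\sqrt m}\one_J
\]
for every $m$-element subset $J$ of a block. All columns have norm one.

If there are fewer than $p$ columns, we repeat some of the $a_J$. By \eqref{eq:kkt}, copies of a column never receive opposite signs, so adding up their coefficients changes neither the fit nor $\dfHat$.

For any $\theta$, let $b=\sum_J\theta_J$. The first $s+1$ rows show that
\[
\norm{\theta_S}_2\le\norm{\theta_S+(2b/s)\one_S}_2+2|b|/\sqrt s\le\sqrt5\norm{A\theta}_2 .
\]
Hence Condition 4 holds with $\phi^2=1/5$.

We take $\theta_*=\mu\one_S$ with $\mu>0$. For a threshold $x$, define
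\begin{align*}
\mathcal E&=\Big\{\#\{i\in I:\epsilon_i\ge x\}\ge Nu/2,\quad \sqrt{Nu}\,\norm{(\epsilon_I-x)_+}_2\le\sqrt m\,s\tau_0/6\Big\},\\
\mathcal H&=\Big\{\norm{A^\top\epsilon}_\infty\le\tau_0/\sqrt2,\quad|\epsilon_{s+1}|\le\sqrt s\,\tau_0/8\Big\}.
\end{align*}
A union bound and Chebyshev's inequality give $\PP(\mathcal H^c)\le2/p+8/(s\omega)$. Changing the signs of both $\X$ and $Y$ leaves the procedure unchanged, so we are free to reflect $F$.

\begin{lemma}\label{lem:parameters}
Under the hypotheses of Theorem~\ref{thm:lower}, there are $r_0,\kappa_1>0$ such that the following holds for $r\le r_0$. After reflecting $F$ if necessary, one can choose
\[
x\ge-\sigma,\qquad \kappa_1\Psi_F(r)\le u\le1/8,\qquad 1\le m\le\omega/8,
\]
so that the design has at most $p$ distinct columns, $N\ge n/2$, and $\PP(\mathcal E^c)\le10/(Nu)$. In case (b), $m=1$.
\end{lemma}

\begin{proof}
A small $r_0$ forces $n$ and $\omega$ to be large and $s+1\le n/4$. So $N\ge n/2$ once $\ell\le n/4$. If $\PP(\epsilon_i\ge x)\ge u$, Chebyshev's inequality shows that the first requirement of $\mathcal E$ fails with probability at most $4/(Nu)$.

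In case (b), we may assume that the atom is at the largest point $x\ge0$ of the support. Take $m=1$ and $u=\min\{\PP(\epsilon_i=x),1/8\}$. Then $(\epsilon_I-x)_+=0$, the block length $\ell$ is constant, and there are at most $n$ columns. All the claims follow.

\emph{Case (a): the threshold.} Set
\[
r'=\frac r{8K},\qquad u=\frac{\Psi_F(r')}8,\qquad a=\frac{r'}{4u}.
\]
By \eqref{eq:Psi-facts}, $r'/8\le u\le1/8$ and $u\ge\Psi_F(r)/(64K)$. By \eqref{eq:Psi}, $\PP(T'(Z)\le a\sigma)\ge8u-r'/a=4u$. After reflection, we have $\PP(Z>0,\,T'(Z)\le a\sigma)\ge2u$.

Choose $z$ with $\PP(Z>z)=u$, and put $x=T(z)$. Then $\PP(\epsilon_i\ge x)\ge u$. Also $x\ge T(0)\ge-\sigma$, because a median lies within one standard deviation of the mean. Some $z'\in(0,z)$ has $T'(z')\le a\sigma$, so Condition 5 yields
\begin{equation}\label{eq:excess}
(T(Z)-x)_+\le Ka\sigma\,(Z-z)_+ .
\end{equation}

\emph{The size of the design.} Let $y=\log(p)/\{6\log(1/u)\}$ and $m=\max\{1,\lfloor y\rfloor\}$. Then $m\le\omega/8$ for large $\omega$, and $m\log(1/u)\ge\log(p)/12\ge\omega/24$. If $m=1$, there are at most $n$ columns. Otherwise $m\le y$, and
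\[
\binom\ell m\le(9e/u)^m\le u^{-3m}\le\sqrt p,
\]
so there are at most $n\sqrt p\le p$ columns. Since $u\log(1/u)$ is increasing on $(0,1/8]$ and $u\ge r/(64K)$,
\[
\frac\ell n\le\frac{9(1+y)}{nu}\le\frac{576K}{s\omega}+\frac{96K}{s\log(64K/r)}\le\frac14
\]
when $r_0$ is small.

\emph{The second requirement of $\mathcal E$.} The bound $\PP(Z>z+t)\le ue^{-zt}$ gives $\E(Z-z)_+^k\le k!\,u/z^k$. Moreover, $z\ge1$ implies $u\ge e^{-2z^2}$. By Chebyshev's inequality, outside an event of probability at most $6/(Nu)$,
\[
\sum_{i\in I}(Z_i-z)_+^2\le\frac{4Nu}{z^2}\le\frac{8Nu}{\log(1/u)} .
\]
Combining this with \eqref{eq:excess} and $Kau=r/32$, we obtain
\[
\sqrt{Nu}\,\norm{(\epsilon_I-x)_+}_2\le\frac{\sqrt8\,\sigma nr}{32\sqrt{\log(1/u)}}=\frac{s\tau_0}{32}\sqrt{\frac\omega{\log(1/u)}}\le\frac{\sqrt{24m}}{32}\,s\tau_0\le\frac{\sqrt m\,s\tau_0}6 .\qedhere
\]
\end{proof}

The next lemma shows that every solution with $\tau\ge\tau_0$ is either large or inaccurate.

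\begin{lemma}\label{lem:dichotomy}
Use the parameters of Lemma~\ref{lem:parameters}, and let $\mu\ge\tau_0$. Almost surely on $\mathcal E\cap\mathcal H$, for all $\tau\ge\tau_0$ and every lasso solution at $\tau$,
\[
\dfHat<Nu/4\quad\Longrightarrow\quad\|A(\hat\theta-\theta_*)\|_2^2\ge s\mu^2/32 .
\]
\end{lemma}

\begin{proof}
Suppose that $\dfHat<Nu/4$. Let $b=\sum_J\hat\theta_J$. Write the fit on $I$ as $w=w^+-w^-$, where
\[
w^\pm=\frac\nu{\sqrt m}\sum_J(\pm\hat\theta_J)_+\one_J .
\]
Thus $\hat e_I=\epsilon_I-w$ and $\sum_iw_i=\nu\sqrt m\,b$. Let $v_i=\max\{w_i,0\}$, and let $V$ be the support of $v$.

Let $\bar e_J$ be the average residual over $J$, and put $t=\max_J\bar e_J$. We have
\begin{equation}\label{eq:corr}
a_J^\top\hat e=\frac2s\sum_{i\in S}\hat e_i+\frac{\epsilon_{s+1}}{\sqrt s}-\frac bs+\nu\sqrt m\,\bar e_J .
\end{equation}
Only the last term depends on $J$. By \eqref{eq:kkt}, $\bar e_J=t$ if $\hat\theta_J>0$, and $\bar e_J$ is minimal if $\hat\theta_J<0$.

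\emph{Step 1: $|V|\le\dfHat+mG$.} For $m=1$, the set $V$ indexes linearly independent selected columns, so the claim holds. Otherwise we are in case (a), and $F$ has a density.

Each $i\in V$ belongs to a set $J$ of maximal average, so $\hat e_i$ is at least the $m$th largest residual in its block. Let $V'\subseteq V$ be the set of indices where equality holds. Then $|V|\le|V'|+(m-1)G$.

The vector $\epsilon_{V'}=w_{V'}+\hat e_{V'}$ lies in the span of the restrictions to $V'$ of the selected columns and of the $G$ block indicators. This subspace of $\R^{V'}$ has dimension at most $\dfHat+G$. It belongs to a finite, nonrandom list of subspaces that does not depend on $\tau$. Almost surely, no subvector of $\epsilon$ lies in a proper subspace from this list. Hence $|V'|\le\dfHat+G$, as required. Since $mG\le Nu/8$, it follows that $|V|<3Nu/8$.

\emph{Step 2: $t\ge x$.} If $i\in I\setminus V$, then $\hat e_i\ge\epsilon_i$. Were $t<x$, each block would contain fewer than $m$ indices $i\notin V$ with $\epsilon_i\ge x$. This would give
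\[
\#\{i\in I:\epsilon_i\ge x\}\le|V|+mG<Nu/2,
\]
contradicting $\mathcal E$.

\emph{Step 3: $b\le s\tau_0/4$.} Because $\bar e_J=t$ whenever $\hat\theta_J>0$, we have $\sum_iw_i^+(\hat e_i-t)=0$.

If $w_i^->0$, then $i$ belongs to a set $J$ of minimal average. Since $\ell\ge2m$, its block has $m$ indices outside $J$, and each has residual at least $\hat e_i$. Their average is at most $t$, so $\hat e_i\le t$. The vector $w^+-v$ is nonnegative and supported on such indices. Therefore
\[
0\le\sum_iv_i(\hat e_i-t)=\sum_iv_i(\epsilon_i-t)-\norm v_2^2 .
\]
Step 2 and the Cauchy--Schwarz inequality now give $\norm v_2\le\norm{(\epsilon_I-x)_+}_2$. On $\mathcal E$,
\[
\nu\sqrt m\,b\le\norm v_1\le\sqrt{|V|}\,\norm v_2\le\sqrt m\,s\tau_0/6 .
\]
Since $\nu\ge1/\sqrt2$, the claim follows.

\emph{Step 4: the signal is missed.} Apply \eqref{eq:kkt} and \eqref{eq:corr} to a set $J$ with $\bar e_J=t\ge-\sigma$. Using $\mathcal H$, Step 3 and $\sigma\sqrt m\le\tau_0/8$, we get
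\[
\frac2s\sum_{i\in S}\hat e_i\le\tau+\frac{\tau_0}8+\frac{\tau_0}4+\frac{\tau_0}8\le\frac{3\tau}2 .
\]
For $i\in S$, equation \eqref{eq:kkt} gives $\hat e_i=\tau$ if $\hat\theta_i>0$, and $\hat e_i\ge-\tau$ in any case. So at least $s/8$ indices $i\in S$ have $\hat\theta_i\le0$. In each such row the mean is $\mu$, while the fit is $\hat\theta_i+2b/s\le\tau_0/2\le\mu/2$. Summing the squared errors over these rows completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on $\mathcal E\cap\mathcal H\cap\mathcal V$. Since $Nu\ge\kappa_1s\omega/2$ and $p\ge n\ge s\omega$, this event has the required probability if $\kappa$ is small. Put $\tau_1=\sqrt n\lmax/2$ and
\[
\mu_1^2=\min\left\{\frac{\tau_1^2}9,\ \frac{nC_n\sigma^2Nu}{40s}\right\}.
\]
Because $N\ge n/2$ and $u\ge\kappa_1\Psi_F(r)$, it suffices to find $\mu$ for which $n\loss_{\hat\lambda}\ge s\mu_1^2/64$. For any $\mu$,
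\begin{equation}\label{eq:null}
\norm{A^\top Y}_\infty\le2\mu+\tau_0/\sqrt2 .
\end{equation}

If $\mu_1<\tau_0$, take $\mu=\tau_0/8$. By \eqref{eq:null}, the lasso vanishes throughout $\Lambda$, and $n\loss_{\hat\lambda}=s\tau_0^2/64$.

If $\mu_1\ge\tau_0$, take $\mu=\mu_1$. By \eqref{eq:null}, the lasso vanishes at $\lmax$. Let $\hat\theta$, $\hat e$ and $\tau$ correspond to $\hat\lambda$, and set $D=\norm Y_2^2-\norm{\hat e}_2^2$. There is nothing to prove if $\hat\theta=0$, so we may assume $\tau<\infty$. Comparing the lasso objective at $\hat\theta$ and at zero gives $2\tau\|\hat\theta\|_1\le D$. Consequently,
\[
D=s\mu^2-n\loss_{\hat\lambda}+2\epsilon^\top A\hat\theta\le s\mu^2+\sqrt2\,\tau_0\|\hat\theta\|_1\le s\mu^2+D/\sqrt2,
\]
so $D\le4s\mu^2$. The inequality $\hat R_{\hat\lambda}\le\hat R_{\lmax}$ reads $nC_n\hat\sigma^2\dfHat(\hat\lambda)\le D$. Hence
\[
\dfHat(\hat\lambda)\le\frac{8s\mu^2}{nC_n\sigma^2}\le\frac{Nu}5 .
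\]
Lemma~\ref{lem:dichotomy} gives $n\loss_{\hat\lambda}\ge s\mu_1^2/32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For small $r$, the probability in Theorem~\ref{thm:lower} exceeds $1/2$, which gives the lower bound. For the upper bound in case (a), apply Theorem~\ref{thm:upper} with $\eta=1/4$, and use $r\le\Psi_F(r)$ and $\Psi_F(5r)\le5\Psi_F(r)$. In case (b), apply the first display of that theorem with $\dfHat\le n$, and note that $\Psi_F(r)$ is at least the mass of the atom.
\end{proof}

\section{The entries of Table~\ref{tab:rates}}

For random signs, $T'=0$ almost everywhere, so $\Psi_F=1$. For the densities in the table, put $u=\Phi(-|z|)$. Then $T'(z)=\Phi'(z)/F'(T(z))$ and $\Phi'(z)\asymp u\sqrt{\log(1/u)}$.

For Beta$(\alpha,\alpha)$, we have $F'(T(z))\asymp u^{1-1/\alpha}$. For the density proportional to $\exp(-|x|^q)$ with $q\ge2$, we have $F'(T(z))\asymp u\log^{1-1/q}(1/u)$. Thus $T'(z)\asymp h(u)$, where respectively
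\[
h(u)=u^{1/\alpha}\sqrt{\log(1/u)}\qquad\text{and}\qquad h(u)=\log^{1/q-1/2}(1/u).
\]
Both functions are within constant factors of nondecreasing functions on $(0,1/2]$, so Condition 5 holds. Since $\Phi(-|Z|)$ is uniform on $(0,1/2)$, definition \eqref{eq:Psi} becomes
\[
\Psi_F(r)\asymp\inf_{0<u\le1/2}\{u+r/h(u)\}\qquad(r\le1/2).
\]
Balancing the two terms gives the stated orders. The uniform distribution is the case $\alpha=1$.

\end{document}
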